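# Last-Iterate Convergence of the Popov Mirror-Prox Method for Discontinuous Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the iterates of the Popov mirror-prox method, without averaging, approach the solution set of a monotone variational inequality whose mapping has jumps. We use nonincreasing, parameter-free step sizes that tend to zero and are not square summable. In $\mathbb R^n$, the last iterate converges if, at each solution, the mapping is continuous or jumps in at least $n-1$ independent directions. Jumps elsewhere are harmless. In the plane, the method converges for every bounded monotone mapping, and its best iterate has dual gap $O(T^{-1/6})$. The criterion is sharp: for any number of jump directions from $1$ to $n-2$ and any nonincreasing step sizes, the method can fail. It already fails on the Lagrangian of $\min\{\eta:\kappa|w|\le\eta\}$, whose saddle point attracts the iterates when $\kappa^2<2/3$ and repels them when $\kappa^2>2/3$.

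## 1 Introduction

Monotone variational inequalities (VIs) describe convex programs, saddle-point problems and many games. Their mappings are discontinuous when the underlying costs or constraints are nonsmooth. Chakraborty and Nedić [6] allow for this by analyzing the Popov mirror-prox method under the growth condition

$$\|F(x)-F(y)\|\le L_\nu\|x-y\|^\nu+M_\nu,\qquad \forall x,y\in X,\tag{1}$$

in which $M_\nu>0$ permits jumps. With step sizes $\gamma_t=c/(t+1)^a$, they obtain rates for weighted averages of the iterates. Their result without averaging requires $M_\nu=0$, yet their neural network experiments use the last iterate for a discontinuous mapping.

Averaged iterates converge even for the plain projection method. One of the main purposes of Popov's extrapolation is to make averaging unnecessary. We therefore ask: *does it still do so when the mapping has jumps?*

For Lipschitz continuous monotone mappings, convergence of the iterates was shown by Korpelevich [13] and Popov [15], and by Semenov [16] for the Popov mirror-prox method. Last-iterate rates appear in [5, 9]. Related methods handle continuous, Hölder continuous or locally Lipschitz mappings through line searches or adaptive steps [7, 14, 18]. Persistent noise can destroy last-iterate convergence even for bilinear games [10]. Our setting has no noise.

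For discontinuous mappings, the results we know either strengthen monotonicity, to paramonotonicity [2] or quasi-sharpness [17], or change the method, for instance by iterative regularization [4]. Iusem and Lucambio Pérez [11] observed that a direct point-to-set version of the line-search extragradient method can fail, and repaired it using enlargements of the mapping. To our knowledge, the unmodified Popov method with diminishing steps has not been settled for merely monotone discontinuous mappings.

Two of our tools have precedents. Occupation measures were used for the subgradient method in [3], and the inequality our measures satisfy is an expected VI in the sense of [19]. A slow drift caused by rapid oscillation has been studied in nonconvex minimization [1, 12]. Here such a drift destabilizes the unique solution of a monotone problem.

| Jump directions at the solutions | Jumps elsewhere | Last iterate | Result |
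|---|---|---|---|
| $0$ | arbitrary | converges | Theorem 1 |
| $1,\dots,n-2$ | arbitrary | can fail, for any nonincreasing steps | Corollary 1 |
| $n-1$ or $n$ | arbitrary | converges | Theorem 1 |

*Table 1. Results for bounded monotone mappings defined near a compact convex set in $\mathbb R^n$. Convergence means that the distance to the solution set tends to zero.*

**Contributions and flow of the paper:** We establish the classification in Table 1. Its middle row is empty in the plane, where we also characterize the nonincreasing step sizes that always work and prove a rate that needs no continuity. Section 2 states the assumptions, and Section 3 presents the method and its basic relations. Section 4 proves convergence and the planar rate. Section 5 gives the counterexample and its exact stability threshold. Section 6 concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Other norms would only change constants. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}0=1$.

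## 2 Problem Formulation and Assumptions

**Assumption 1.** The set $X\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $R$.

**Assumption 2.** The mapping $F$ is defined on a set $U\supseteq X$. For all $x,y\in U$, it satisfies $\|F(x)\|\le K$ and $\langle F(x)-F(y),x-y\rangle\ge0$.

On a bounded set, condition (1) implies that $F$ is bounded. We measure accuracy by the dual gap function

$$G(x)=\sup_{v\in X}\langle F(v),x-v\rangle .$$

It is convex and $K$-Lipschitz on $\mathbb R^n$, and nonnegative on $X$. The solution set is the set of Minty solutions, $X^*=\{x\in X:G(x)=0\}$. It is compact and convex. It is also nonempty, since every monotone mapping on a compact convex set has a Minty solution [8].

Let $\mathcal G$ be the closure of the graph of $F$, which is again a monotone set. The **jump dimension** $\operatorname{jd}(z)$ is the dimension of the affine hull of $\{g:(z,g)\in\mathcal G\}$. Thus $\operatorname{jd}(z)=0$ exactly when $F$ is continuous at $z$. For $F=\operatorname{sgn}$, it counts the zero coordinates of $z$.

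We call a solution $z$ **regular** if one of the following holds:

- $z\in\operatorname{int}U$ and $F$ is continuous at $z$;
- $\operatorname{jd}(z)\ge n-1$.

**Assumption 3.** The function $\psi$ is $\alpha$-strongly convex on $X$, and $\nabla\psi$ is $\beta$-Lipschitz on $X$.

The Bregman divergence is $B_\psi(v,x)=\psi(v)-\psi(x)-\langle\nabla\psi(x),v-x\rangle$. On $X$ it satisfies $\frac\alpha2\|v-x\|^2\le B_\psi(v,x)\le D$, where $D=\beta R^2/2$.

**Assumption 4.** The step sizes are positive and nonincreasing, with $\gamma_t\to0$ and $\sum_t\gamma_t^2=\infty$.

Assumption 4 holds for $\gamma_t=c/(t+1)^a$ with any $c>0$ and $0<a\le1/2$.

## 3 Deterministic Popov Mirror-Prox

### 3.1 The algorithm

Let $P_x(\zeta)=\arg\min_{v\in X}\{\langle\zeta,v\rangle+B_\psi(v,x)\}$. Starting from $x_0=y_0\in X$, the method computes

$$y_{t+1}=P_{x_t}(\gamma_tg_t),\qquad x_{t+1}=P_{x_t}(\gamma_tg_{t+1}),\qquad\text{where } g_t=F(y_t).\tag{2}$$

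For convenience, we set $\gamma_{-1}=\gamma_0$.

### 3.2 Preliminary results

The following relations are standard (cf. [6, 7]). A proof is given in Appendix A.

**Lemma 1.** Let Assumptions 1–3 hold, and let the step sizes be nonincreasing. Then, for all $t\ge0$:

(i) Both $\|y_{t+1}-x_t\|$ and $\|x_{t+1}-x_t\|$ are at most $K\gamma_t/\alpha$, and $\|x_{t+1}-y_{t+1}\|\le\gamma_t\|g_{t+1}-g_t\|/\alpha$.

(ii) For all $v\in X$,

$$\gamma_t\langle g_{t+1},y_{t+1}-v\rangle\le B_\psi(v,x_t)-B_\psi(v,x_{t+1})-\frac\alpha2\|y_{t+1}-x_t\|^2+\frac{\gamma_t^2}{2\alpha}\|g_{t+1}-g_t\|^2 .$$

(iii) $G(x_t)\le\beta R\,\|y_{t+1}-x_t\|/\gamma_t+5K^2\gamma_{t-1}/\alpha$.

We also use summation by parts in the following form. If $\{\omega_t\}$ is positive and nonincreasing and $|b_t|\le b$, then

$$\Big|\sum_{p\le t<q}\omega_t(b_{t+1}-b_t)\Big|\le2b\,\omega_p .\tag{3}$$

When $F$ has jumps, the last two terms in Lemma 1(ii) are both of order $\gamma_t^2$. Convergence therefore depends on how often the iterates cross a jump.

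## 4 Convergence of the Iterates

### 4.1 Occupation measures using squared step sizes as weights

Let Assumptions 1–4 hold. Call a sequence of integer intervals $I_j=[p_j,q_j)$ *admissible* if $p_j\to\infty$ and the sums $\Sigma_j=\sum_{t\in I_j}\gamma_t^2$ are bounded away from zero.

Let $\pi_j$ be the probability measure that puts mass $\gamma_t^2/\Sigma_j$ at $(x_t,g_t,g_{t+1})$ for each $t\in I_j$. These measures live on a common compact set, so a subsequence converges weakly to a measure $\pi$. We denote its variables by $(x,g^-,g)$, and its $(x,g)$-marginal by $\mu$.

**Lemma 2.** The measure $\mu$ is supported on $\mathcal G$, and it is also the $(x,g^-)$-marginal of $\pi$. Moreover, for every $v\in X$ and every continuously differentiable $\chi:\mathbb R^n\to[0,1]$,

$$\int\chi(x)\langle g,x-v\rangle\,d\mu\le\frac{DK}{\alpha}\int\|\nabla\chi(x)\|\,d\mu .\tag{4}$$

*Proof.* The first claim holds because $(y_{t+1},g_{t+1})\in\mathcal G$ and $\|y_{t+1}-x_t\|\to0$.

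For a Lipschitz function $f$, we have $f(x_t,g_{t+1})=f(x_{t+1},g_{t+1})+O(\gamma_t)$. Relation (3) then gives

$$\sum_{t\in I_j}\gamma_t^2\big[f(x_t,g_{t+1})-f(x_t,g_t)\big]=O\big(\gamma_{p_j}^2+\gamma_{p_j}\Sigma_j\big)=o(\Sigma_j).$$

Hence the two marginals agree.

To prove (4), put $b_t=B_\psi(v,x_t)$ and $\chi_t=\chi(x_t)$. Multiplying Lemma 1(ii) by $\gamma_t\chi_t$ yields

$$\gamma_t^2\chi_t\langle g_{t+1},x_t-v\rangle\le\gamma_t(\chi_tb_t-\chi_{t+1}b_{t+1})+D\gamma_t|\chi_{t+1}-\chi_t|+O(\gamma_t^3).$$

By (3), the first terms on the right sum to $O(\gamma_{p_j})$ over $I_j$. By Lemma 1(i),

$$|\chi_{t+1}-\chi_t|\le\frac{K\gamma_t}{\alpha}\big(\|\nabla\chi(x_t)\|+o(1)\big).$$

We sum over $I_j$, divide by $\Sigma_j$ and pass to the limit. ∎

The next lemma links the behavior of $F$ along the whole trajectory to its behavior at one solution.

**Lemma 3.** Let $z=\int x\,d\mu$, let $S$ be the support of the $x$-marginal of $\mu$, and let $d$ be the dimension of the affine hull of $S$. Then:

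(i) $z\in X^*$, and $\langle g-g',x-x'\rangle=0$ for all $(x,g),(x',g')\in\operatorname{supp}\mu$.

(ii) $\operatorname{jd}(z)\le n-d$.

(iii) If $z\in\operatorname{int}U$ and $F$ is continuous at $z$, then $g^-=g$ holds $\pi$-almost everywhere.

(iv) If $d\le1$, then $S$ contains a solution.

*Proof.* *Part (i).* With $\chi\equiv1$, relation (4) and monotonicity give

$$\langle F(v),z-v\rangle\le\int\langle g,x-v\rangle\,d\mu\le0,\qquad\forall v\in X.$$

Thus $z\in X^*$. Taking $v=z$, we find

$$\iint\langle g-g',x-x'\rangle\,d\mu\,d\mu=2\int\langle g,x-z\rangle\,d\mu\le0 .\tag{5}$$

The integrand on the left is continuous and nonnegative on the support of $\mu\otimes\mu$. It therefore vanishes there, and both integrals in (5) are zero.

*Part (ii).* Let $(z,h)\in\mathcal G$. The function $\langle g-h,x-z\rangle$ is nonnegative on $\operatorname{supp}\mu$ and has integral zero, so it vanishes on $\operatorname{supp}\mu$. For two such vectors $h,h'$, subtraction gives $\langle h-h',x-z\rangle=0$ for all $x\in S$. The vectors $x-z$ span a space of dimension $d$, which proves the claim.

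*Part (iii).* Let $\tilde g$ be any measurable function of $(x,g^-,g)$ that equals either $g^-$ or $g$ at each point. By Lemma 2, $(x,\tilde g)\in\operatorname{supp}\mu$ almost everywhere. Part (i) and the identity in (5), applied to $(x,\tilde g)$, give $\int\langle\tilde g,x-z\rangle\,d\pi=0$. Hence, for every $v\in U$,

$$0\le\int\langle F(v)-\tilde g,v-x\rangle\,d\pi=\Big\langle F(v)-\int\tilde g\,d\pi,\;v-z\Big\rangle .$$

Take $v=z+se$ for an arbitrary vector $e$, divide by $s$, and let $s\downarrow0$. Continuity at $z$ gives $\int\tilde g\,d\pi=F(z)$, whichever $\tilde g$ was chosen.

Now let $\tilde g$ select first the vector with the larger $i$-th coordinate, and then the one with the smaller. Subtracting the two integrals gives $\int|(g-g^-)_i|\,d\pi=0$ for every $i$.

*Part (iv).* Suppose that $S\cap X^*=\emptyset$. Then $z\notin S$, so $d=1$. The set $S$ lies on a line $z+\mathbb Re$ with $\|e\|=1$, and has points on both sides of $z$. Let $r$ be the smallest positive number with $z+re\in S$.

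Choose $\chi$ as a function of $\langle x-z,e\rangle$ that equals $0$ on $(-\infty,0]$ and $1$ on $[r,\infty)$. Then $\nabla\chi=0$ on $S$. As in part (i), relation (4) shows that

$$z'=\frac{\int\chi(x)\,x\,d\mu}{\int\chi(x)\,d\mu}$$

is a solution. We have $z'=z+r'e$ with $r'\ge r$. Convexity of $X^*$ gives $z+re\in X^*$, a contradiction. ∎

### 4.2 Convergence of the last iterate

**Theorem 1.** Let Assumptions 1–4 hold. If $n\le2$, or if every solution is regular, then for every initial point

$$\operatorname{dist}(x_t,X^*)\to0\qquad\text{and}\qquad\operatorname{dist}(y_t,X^*)\to0 .$$

*Proof.* The function $V(x)=\min_{v\in X^*}B_\psi(v,x)$ is continuous and vanishes exactly on $X^*$. Apply Lemma 1(ii) with a solution $v$ that attains $V(x_t)$. Since $\langle g_{t+1},y_{t+1}-v\rangle\ge0$, we obtain

$$V(x_{t+1})\le V(x_t)-\frac\alpha2\|y_{t+1}-x_t\|^2+\frac{\gamma_t^2}{2\alpha}\|g_{t+1}-g_t\|^2 .\tag{6}$$

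Suppose that $\limsup_t V(x_t)>3\varepsilon>0$. The function $G$ has a positive minimum on the compact set $\{V\ge\varepsilon\}$. By Lemma 1(iii), there is $c_0>0$ such that

$$V(x_{t+1})-V(x_t)\le\frac{\gamma_t^2}{2\alpha}\big(\|g_{t+1}-g_t\|^2-c_0\big)\tag{7}$$

for all large $t$ with $V(x_t)\ge\varepsilon$.

We construct admissible intervals on which $V(x_t)\ge\varepsilon$ and for which

$$\liminf_{j\to\infty}\frac{V(x_{q_j})-V(x_{p_j})}{\Sigma_j}\ge0 .\tag{8}$$

If $V(x_t)\ge\varepsilon$ for all large $t$, take $p_j=j$ and choose $q_j$ with $\Sigma_j\ge j$.

Otherwise, choose $q_j\to\infty$ with $V(x_{q_j})>3\varepsilon$, and let $p_j-1$ be the last earlier time at which $V<\varepsilon$. Then $p_j\to\infty$. By (6), one step increases $V$ by at most $2K^2\gamma_t^2/\alpha$. For large $j$, this gives $V(x_{p_j})\le2\varepsilon$ and $\Sigma_j\ge\alpha\varepsilon/(2K^2)$, as required.

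Let $\pi$ be a limit measure for these intervals. Relations (7) and (8) imply

$$\int\|g-g^-\|^2\,d\pi\ge c_0 .\tag{9}$$

Since $S\subseteq\{V\ge\varepsilon\}$, Lemma 3(iv) gives $d\ge2$. Lemma 3(ii) then gives $\operatorname{jd}(z)\le n-2$.

If $z$ is regular, it follows that $z\in\operatorname{int}U$ and $F$ is continuous at $z$. The same holds if $n\le2$. In that case $d=n=2$, so $\operatorname{jd}(z)=0$, and the barycenter $z$ lies in the interior of $\operatorname{conv}S\subseteq X$.

In both cases, Lemma 3(iii) contradicts (9). Therefore $V(x_t)\to0$, and the claim for $y_t$ follows from Lemma 1(i). ∎

### 4.3 Convergence rate in the plane

In the plane, the preceding argument has a quantitative version whose constant is uniform over all bounded monotone mappings.

**Theorem 2.** Let $n=2$, let Assumptions 1–3 hold, and let $\gamma_t=c/(t+1)^a$ with $0<a<1/2$. Then, for all $T\ge1$,

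$$\min_{T\le t<2T}G(x_t)\le C\big(T^{-a/2}+T^{a-1/2}\big),$$

where $C$ depends only on $K,R,\alpha,\beta,c$ and $a$. The choice $a=1/3$ gives the rate $O(T^{-1/6})$.

*Proof.* All sums run over $[T,2T)$, and $C$ may change from line to line. The step sizes in this range are comparable to $\gamma=\gamma_T$. Define

$$\omega_t=\frac{\gamma_t}{\sum_s\gamma_s},\qquad z=\sum_t\omega_ty_{t+1},\qquad Q=\sum_t\omega_t\|g_{t+1}-g_t\|^2,\qquad E=Q+\frac1{\gamma^2T}.$$

Summing Lemma 1(ii) gives

$$\sum_t\omega_t\langle g_{t+1},y_{t+1}-v\rangle\le C\gamma E,\qquad\forall v\in X.\tag{10}$$

Summing it with $v\in X^*$, and then using Lemma 1(i), gives

$$\sum_t\omega_t\big(\|y_{t+1}-x_t\|^2+\|y_{t+1}-y_t\|^2\big)\le C\gamma^2E.\tag{11}$$

We measure the thickness of the trajectory by

$$\tau=\min_{\|e\|=1}\sum_t\omega_t|\langle e,y_{t+1}-z\rangle|.$$

Let $m_{s,t}=\langle g_s-g_t,y_s-y_t\rangle\ge0$. The identity in (5) and relation (10) show that $\sum_{s,t}\omega_s\omega_tm_{s+1,t+1}\le C\gamma E$. The same bound holds with $m_{s+1,t}$, because shifting the index costs at most $C/T$. Expanding the inner products, we have

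$$|\langle g_{t+1}-g_t,\,y_{t+1}-y_{s+1}\rangle|\le m_{s+1,t+1}+m_{s+1,t}+2K\|y_{t+1}-y_t\|.$$

The mean absolute deviation about any point is at least half of that about the mean. So the $\omega_s$-average of the left side is at least $\frac\tau2\|g_{t+1}-g_t\|$. Multiply by $\omega_t\|g_{t+1}-g_t\|$ and sum over $t$. Using $\|g_{t+1}-g_t\|\le2K$, the Cauchy–Schwarz inequality and (11), we obtain

$$\tau Q\le C\gamma E.\tag{12}$$

*Case $Q\le1/(\gamma^2T)$.* Relation (11) and Lemma 1(iii) give $\min_tG(x_t)\le C/(\gamma\sqrt T)+C\gamma$, which suffices.

*Case $Q>1/(\gamma^2T)$.* Here $E\le2Q\le8K^2$. By (10) and (12), each of $G(z)$, $\tau$ and $1/(\gamma T)$ is at most $C\gamma$. Let $\varepsilon=\min_tG(y_{t+1})$. It suffices to prove $\varepsilon\le C\sqrt\gamma$, so we may assume that $\varepsilon/\gamma$ exceeds a large constant.

Write $y_{t+1}=z+\xi_te'+\eta_te$, where $e$ attains $\tau$ and $e'$ is a unit vector orthogonal to $e$. Call $t$ *ordinary* if $|\eta_t|<\varepsilon/(2K)$. Since $\varepsilon/\gamma$ is large:

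- $G(z)\le\varepsilon/4$;
- $|\xi_t-\xi_{t-1}|\le\varepsilon/(8K)$;
- the indices that are not ordinary have total weight at most $2K\tau/\varepsilon\le1/3$.

An ordinary index satisfies $G(z+\xi_te')>\varepsilon/2$, and hence $|\xi_t|>\varepsilon/(4K)$. After reversing $e'$ if necessary, the ordinary indices with $\xi_t>0$ have weight at least $1/3$. Let $\xi^*$ be the smallest of these values $\xi_t$.

Choose $v\in X$ such that $\ell(x)=\langle F(v),x-v\rangle$ satisfies $\ell(z+\xi^*e')>\varepsilon/2$. Since $\ell(z)\le\varepsilon/4$, the affine function $\ell$ increases along $e'$. Thus $\ell(y_{t+1})\ge\varepsilon/2-K|\eta_t|$ for every ordinary $t$ with $\xi_t>0$.

Put $\chi_t=\min\{1,\max\{0,8K\xi_t/\varepsilon\}\}$. Monotonicity and the bound $\ell\ge-KR$ on $X$ give

$$\sum_t\omega_t\chi_t\langle g_{t+1},y_{t+1}-v\rangle\ge\frac\varepsilon6-K\tau-\frac{C\tau}\varepsilon .\tag{13}$$

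For an upper bound, put $b_t=B_\psi(v,x_t)-B_\psi(v,z)$, so that $|b_t|\le C\|x_t-z\|$. If $\chi_t\ne\chi_{t-1}$, then $|\xi_t|\le\varepsilon/(4K)$. Such an index is not ordinary, and therefore $\|x_t-z\|\le C|\eta_t|$. Also, $|\chi_t-\chi_{t-1}|\le C\gamma/\varepsilon$.

Multiply Lemma 1(ii) by $\chi_t$ and sum by parts. This bounds the left side of (13) by

$$C\gamma+\frac C{\gamma T}\Big(1+\sum_{t>T}|\chi_t-\chi_{t-1}|\,|b_t|\Big)\le C\gamma+\frac{C\tau}\varepsilon .$$

Hence $\varepsilon\le C\gamma+C\gamma/\varepsilon$, which gives $\varepsilon\le C\sqrt\gamma$. ∎

## 5 Non-convergence in Dimension Three and Higher

### 5.1 The Lagrangian of a nonsmooth convex program

Fix $k\ge1$ and $\kappa>0$. Consider the problem of minimizing $\eta$ over $(\eta,w)\in\mathbb R\times\mathbb R^k$ subject to $\kappa\|w\|_1\le\eta$. Writing the multiplier as $1+\xi$, its Lagrangian is $\eta+(1+\xi)(\kappa\|w\|_1-\eta)$. With $u=(\xi,\eta)$ and $x=(u,w)\in\mathbb R^{k+2}$, we take

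$$F(x)=\big(\eta-\kappa\|w\|_1,\ -\xi,\ \kappa(1+\xi)\operatorname{sgn}w\big),\qquad X=\{\|u\|\le\tfrac12,\ \|w\|_\infty\le1\}.\tag{14}$$

The mapping is monotone on $\{\xi\ge-1\}$, because $\langle F(x)-F(x'),x-x'\rangle$ equals

$$\kappa(1+\xi)\big(\|w'\|_1-\langle\operatorname{sgn}w,w'\rangle\big)+\kappa(1+\xi')\big(\|w\|_1-\langle\operatorname{sgn}w',w\rangle\big).$$

Since $\langle F(x),x\rangle=\kappa\|w\|_1\ge0$, the origin is a solution.

Let $Ju=(\eta,-\xi)$. In the definition of $G(x)$, take $v=(u',s\operatorname{sgn}w)$ with $\|u'\|=1/2$ and $\langle Ju',u\rangle=\|u\|/2$, and let $s\downarrow0$. This gives

$$G(x)\ge\tfrac12\big(\|u\|+\kappa\|w\|_1\big).\tag{15}$$

So the origin is the only solution. Its jump dimension is $k=n-2$.

### 5.2 The drift of the iterates

The variable $u$ rotates about the origin, and the extrapolation damps this rotation. Meanwhile, $w$ oscillates around zero with an amplitude proportional to the multiplier, which feeds the rotation. The next lemma shows that the net effect is governed by

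$$\theta=\tfrac32k\kappa^2-1 .$$

**Lemma 4.** There are $C,\delta_0>0$, depending only on $k$ and $\kappa$, with the following property. Apply method (2) to problem (14), with nonincreasing step sizes and $\psi\in C^2$. Suppose that for some $m\ge0$ and $\delta\le\delta_0$,

$$\gamma_{m-1}\le\delta,\qquad\|w_m\|\le\delta,\qquad\|\nabla^2\psi-I\|\le\delta\ \text{ on }X.$$

(i) For all $t\ge m$, we have $\|w_t\|\le C\delta$. Under Assumption 4, $w_t\to0$.

(ii) If $m\le p<q$ and $\|u_t\|\le\frac12-C\delta$ for $p\le t<q$, then

$$\Big|\,\|u_q\|^2-\|u_p\|^2-\theta\sum_{p\le t<q}\gamma_t^2\|u_t\|^2\Big|\le C\delta\Big(1+\sum_{p\le t<q}\gamma_t^2\Big).$$

*Proof.* All implied constants depend only on $k$ and $\kappa$. For $t\ge m$, Lemma 1(i) shows that $y_t$ and $y_{t+1}$ are within $O(\delta)$ of $x_t$. For $x^+\in\{x_{t+1},y_{t+1}\}$, it also gives

$$\nabla\psi(x^+)-\nabla\psi(x_t)=x^+-x_t+O(\delta\gamma_t).\tag{16}$$

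Put $h_t=\kappa(1+\xi_t)\in[\kappa/2,3\kappa/2]$, and note that $h_{t+1}=h_t+O(\gamma_t)$.

Fix one coordinate of $w$. Denote its values at $x_t$ and $y_t$ by $s_t$ and $\hat s_t$, and let $\sigma_t=\operatorname{sgn}\hat s_t$. While the constraint on this coordinate is inactive, the optimality conditions and (16) give

$$\hat s_{t+1}=s_t-\gamma_th_t\sigma_t+O(\delta\gamma_t),\qquad s_{t+1}=s_t-\gamma_th_t\sigma_{t+1}+O(\delta\gamma_t).\tag{17}$$

We take $\delta_0$ so small that both error terms are at most $\kappa\gamma_t/4$.

*Part (i).* If $|s_t|\ge2\kappa\gamma_t$, then $\sigma_{t+1}=\operatorname{sgn}s_t$. It follows that, in all cases,

$$|s_{t+1}|\le\max\{|s_t|-\kappa\gamma_t/4,\ 4\kappa\gamma_t\}.$$

By induction, $s_t=O(\delta)$ and the constraint stays inactive. Under Assumption 4, we have $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, so the same recursion gives $s_t\to0$.

*Part (ii).* All sums run over $p\le t<q$. Put $\Sigma=\sum\gamma_t^2$, and write $\approx$ for equality up to $O(\delta(1+\Sigma))$. Let $r_t=1$ if $\sigma_{t+1}=\sigma_t$, and $r_t=0$ otherwise.

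*Step 1: the signs almost always alternate.* Put $c_t=s_t+\frac12\gamma_th_t\sigma_t$. By (17),

$$\hat s_{t+1}=c_t-\tfrac32\gamma_th_t\sigma_t+O(\delta\gamma_t),$$

$$c_{t+1}=c_t-\tfrac12\gamma_th_t(\sigma_t+\sigma_{t+1})+O(\delta\gamma_t+\gamma_t-\gamma_{t+1}).$$

If $r_t=1$, the first relation gives $\sigma_tc_t\ge\gamma_th_t$. Hence, for either value of $r_t$,

$$|c_{t+1}|\le|c_t|-\gamma_th_tr_t+O(\delta\gamma_t+\gamma_t-\gamma_{t+1}).$$

Multiplying by $\gamma_t$ and summing with (3), we obtain

$$\sum\gamma_t^2r_t\approx0 .\tag{18}$$

*Step 2: the amplitude of the oscillation.* The first relation in (17) gives

$$\sigma_{t+1}s_t=|\hat s_{t+1}|+\gamma_th_t(2r_t-1)+O(\delta\gamma_t).$$

Squaring the second relation and substituting, we find

$$s_{t+1}^2-s_t^2=-2\gamma_th_t|\hat s_{t+1}|+\gamma_t^2h_t^2(3-4r_t)+O\big(\delta\gamma_t(|\hat s_{t+1}|+\gamma_t)\big).$$

Divide by $h_t$. Since $h_{t+1}-h_t=O(\gamma_t)$ and $s_{t+1}^2=O(\delta(|\hat s_{t+1}|+\gamma_t))$, this yields

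$$\frac{s_{t+1}^2}{h_{t+1}}-\frac{s_t^2}{h_t}=-\big(2+O(\delta)\big)\gamma_t|\hat s_{t+1}|+\gamma_t^2\big(h_t(3-4r_t)+O(\delta)\big).$$

Summation first shows that $\sum\gamma_t|\hat s_{t+1}|=O(1+\Sigma)$. Together with (18), it then gives

$$2\sum\gamma_t|\hat s_{t+1}|\approx3\sum\gamma_t^2h_t .\tag{19}$$

*Step 3: the distance to the solution.* For $C$ large enough, the hypothesis places $x_{t+1}$ and $y_{t+1}$ in the interior of $X$. Thus $\nabla\psi(x_{t+1})=\nabla\psi(x_t)-\gamma_tg_{t+1}$, and

$$B_\psi(0,x_{t+1})-B_\psi(0,x_t)=-\gamma_t\langle g_{t+1},x_{t+1}\rangle-B_\psi(x_{t+1},x_t).$$

By (16), we have $x_{t+1}=y_{t+1}+\gamma_t(g_t-g_{t+1})+O(\delta\gamma_t)$ and $2B_\psi(x_{t+1},x_t)=\gamma_t^2(\|g_{t+1}\|^2+O(\delta))$. Therefore

$$2B_\psi(0,x_{t+1})-2B_\psi(0,x_t)=-2\gamma_t\langle g_{t+1},y_{t+1}\rangle+\gamma_t^2\big(\|g_{t+1}\|^2-2\langle g_t,g_{t+1}\rangle+O(\delta)\big).\tag{20}$$

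The inner product $\langle g_{t+1},y_{t+1}\rangle$ is the sum of $\kappa|\hat s_{t+1}|$ over the $k$ coordinates of $w$. The $u$-parts of $g_t$ and $g_{t+1}$ both equal $Ju_t+O(\delta)$, so they contribute $-\|u_t\|^2+O(\delta)$ to the last bracket. Each coordinate of $w$ contributes $h_t^2(3-4r_t)+O(\delta)$.

Moreover, $2B_\psi(0,x_t)=\|u_t\|^2+O(\delta)$. Summing (20) and using (18) and (19), we obtain

$$\|u_q\|^2-\|u_p\|^2\approx\sum\gamma_t^2\big(3kh_t(h_t-\kappa)-\|u_t\|^2\big)=\sum\gamma_t^2\big(3k\kappa^2(\xi_t+\xi_t^2)-\|u_t\|^2\big).\tag{21}$$

*Step 4: averaging over the rotation.* We have $u_{t+1}=u_t-\gamma_tJu_t+O(\delta\gamma_t)$. For $\Phi(u)=\eta(1+\xi/2)$, this gives

$$\Phi(u_{t+1})-\Phi(u_t)=\gamma_t\big(\xi_t+\xi_t^2-\tfrac12\|u_t\|^2\big)+O(\delta\gamma_t).$$

Multiplying by $\gamma_t$ and using (3), we get $\sum\gamma_t^2(\xi_t+\xi_t^2)\approx\frac12\sum\gamma_t^2\|u_t\|^2$. Substitution in (21) completes the proof. ∎

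### 5.3 The stability threshold and its consequences

**Theorem 3.** Let $k\kappa^2\ne2/3$. There is $\bar\delta>0$, depending only on $k$ and $\kappa$, with the following property. Apply method (2) to problem (14), with any nonincreasing step sizes and any $\psi\in C^2$, where

$$\gamma_0\le\bar\delta,\qquad\|\nabla^2\psi-I\|\le\bar\delta\ \text{ on }X,\qquad\|w_0\|\le\bar\delta,\qquad\tfrac14\le\|u_0\|\le\tfrac13 .$$

(i) If $k\kappa^2>2/3$, then $\|u_t\|\ge1/8$ and $G(x_t)\ge1/16$ for all $t$.

(ii) Suppose also that $\psi=\frac12\|\cdot\|^2$ and that Assumption 4 holds. Then $w_t\to0$ and

$$\lim_{t\to\infty}\|u_t\|=\begin{cases}0&\text{when }k\kappa^2<2/3,\\[2pt]1/2&\text{when }k\kappa^2>2/3.\end{cases}$$

*Proof.* Fix $0<\rho<\rho'<1/2$. Suppose that Lemma 4 applies from time $m$, with $\delta$ small in terms of $\rho$, $\rho'$ and $\theta$. On any later interval $[p,q)$ on which $\rho/2\le\|u_t\|\le(1+2\rho')/4$, the lemma gives

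$$\operatorname{sgn}(\theta)\big(\|u_q\|^2-\|u_p\|^2\big)\ge\frac{|\theta|\rho^2}{8}\sum_{p\le t<q}\gamma_t^2-C\delta .$$

Since $\|u_{t+1}-u_t\|=O(\delta)$, two facts follow for times after $m$:

- (a) The sequence $\|u_t\|$ cannot cross $[\rho,\rho']$ downward if $\theta>0$, or upward if $\theta<0$.
- (b) If $\sum_t\gamma_t^2=\infty$, it cannot remain in $[\rho,\rho']$ forever.

*Part (i).* Apply (a) to $[1/8,1/4]$ with $m=0$, and use (15).

*Part (ii).* Lemma 4(i) gives $w_t\to0$. The lemma therefore applies with arbitrarily small $\delta$ once $m$ is large.

Let $\theta>0$. By part (i) and (b), $\|u_t\|$ exceeds any given $\rho'<1/2$ infinitely often. By (a), it eventually stays above any $\rho<\rho'$. Hence $\|u_t\|\to1/2$.

Let $\theta<0$. Applying (a) to $[1/3,2/5]$ with $m=0$ gives $\|u_t\|\le2/5$ for all $t$. By (b), $\|u_t\|$ falls below any small $\rho>0$ infinitely often. By (a), it eventually stays below $2\rho$. ∎

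The problem in Theorem 3 is fixed before the step sizes are chosen. Part (i) thus also covers every adaptive rule that produces nonincreasing steps bounded by $\bar\delta$. The case $k=\kappa=1$ is the program $\min\{\eta:|w|\le\eta\}$.

We now show that Theorem 1 is sharp.

**Corollary 1.** Let $\{\gamma_t\}$ be any positive nonincreasing sequence.

(i) Let $n\ge3$, and let $\psi$ be $C^2$ near a point $z\in\mathbb R^n$, with $\nabla^2\psi(z)\succ0$. There is a problem satisfying Assumptions 1–3, with the unique solution $z\in\operatorname{int}X$, such that $\inf_tG(x_t)>0$ for a nonempty open set of initial points. If $\psi=\frac12\|\cdot\|^2$, then $\operatorname{jd}(z)$ can be any of $1,\dots,n-2$.

(ii) Let $n\ge2$ and $\psi=\frac12\|\cdot\|^2$. Then $\operatorname{dist}(x_t,X^*)\to0$ for all problems satisfying Assumptions 1–2 and all initial points if and only if

$$n=2,\qquad\gamma_t\to0,\qquad\sum_t\gamma_t^2=\infty .$$

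*Proof.* *Part (i).* Let $(X',F')$ be problem (14) with $k=n-2$ and $\kappa=1$. Multiply $F'$ by $\bar\delta/\gamma_0$, which is equivalent to rescaling the step sizes. With $H=\nabla^2\psi(z)$ and $s>0$, put

$$x=z+sH^{-1/2}x',\qquad F(x)=sH^{1/2}F'(x'),\qquad\psi'(x')=s^{-2}\psi(x),$$

and let $X$ be the image of $X'$. This change of variables preserves monotonicity, maps iterates to iterates, and multiplies the gap by $s^2$. For small $s$, we have $\|\nabla^2\psi'-I\|\le\bar\delta$ on $X'$, so Theorem 3(i) applies.

In the Euclidean case, take any $k\le n-2$ instead. Append $n-k-2$ coordinates in $[-1,1]$ on which the mapping is the identity. The iteration splits over this product, and the jump dimension remains $k$.

*Part (ii).* Sufficiency is Theorem 1, and part (i) shows that $n=2$ is necessary.

For $F=\operatorname{sgn}$ on $[-1,1]^2$, convergence to the origin forces $\sqrt2\,\gamma_t=\|x_{t+1}-x_t\|$ for large $t$. Hence $\gamma_t\to0$ is necessary.

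Finally, suppose that $\sum_t\gamma_t^2<\infty$. Take $F(x)=\lambda Jx$ on the unit disc, where $\lambda>0$ and $3\lambda^2\sum_t\gamma_t^2\le1/8$, and let $\|x_0\|=1/2$. While the constraint is inactive, (20) holds without its error term, so $\|x_t\|^2$ changes by at most $3\lambda^2\gamma_t^2$ per step. By induction, the constraint stays inactive and $\|x_t\|^2\in[1/8,3/8]$. The only solution is the origin. ∎

**Remark 1.** Under condition (1) with $\nu>0$, the worst persistent error is of order $M_\nu$. Indeed, $\limsup_t\|g_{t+1}-g_t\|\le M_\nu$ under Assumptions 1–4. Relation (6) and Lemma 1(iii) then give

$$\liminf_{t\to\infty}G(x_t)\le\beta RM_\nu/\alpha .$$

Conversely, multiply the mapping (14), with $k=\kappa=1$, by any $\lambda\in(0,\bar\delta/\gamma_0]$. It satisfies (1) with $\nu=1$ and $M_1=3\lambda$, and Theorem 3 gives $G(x_t)\ge M_1/48$ for all $t$.

**Remark 2.** The same example defeats the Korpelevich method, which uses $F(x_t)$ in place of $g_t$ in (2). Relations (17) then hold with $\operatorname{sgn}s_t$ in place of $\sigma_t$, and we let $r_t$ indicate that $\sigma_{t+1}=\operatorname{sgn}s_t$. Only Step 1 of Lemma 4 needs a new argument. We now have

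$$|s_{t+1}|=|s_t|-\gamma_th_t(2r_t-1)+O(\delta\gamma_t).$$

Multiplying by $\gamma_t$ or by $\gamma_th_t$ and using (3) gives $\sum\gamma_t^2h_t^i(2r_t-1)\approx0$ for $i=1,2$. The factor $3-4r_t$ in Steps 2 and 3 may thus be replaced by $1$ instead of $3$. This gives $\theta=\frac12k\kappa^2-1$, so Theorem 3 holds with the threshold $k\kappa^2=2$.

## 6 Conclusion

With diminishing step sizes that are not square summable, the Popov mirror-prox method needs no averaging for a large class of discontinuous monotone VIs. For mappings defined near the constraint set, it can fail only if some solution has between $1$ and $n-2$ jump directions. In the Euclidean case, each of these values does allow failure.

Our results concern exact evaluations, compact sets, nonincreasing step sizes and mirror maps with Lipschitz gradients, so they do not cover the entropy. The planar rate $O(T^{-1/6})$ is for the best iterate, and we do not know whether its exponent is optimal.

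## Appendix A. Proof of Lemma 1

For $x^+=P_x(\zeta)$ and $v\in X$, the optimality condition and the three-point identity give

$$\langle\zeta,x^+-v\rangle\le\langle\nabla\psi(x)-\nabla\psi(x^+),x^+-v\rangle=B_\psi(v,x)-B_\psi(v,x^+)-B_\psi(x^+,x).\tag{22}$$

*Part (i).* Write the inequality in (22) for $\zeta$ and $\zeta'$, each with the other proximal point as $v$, and add the two. Strong convexity yields $\|P_x(\zeta)-P_x(\zeta')\|\le\|\zeta-\zeta'\|/\alpha$. Since $P_x(0)=x$, all three bounds follow.

*Part (ii).* Apply (22) to $x_{t+1}$ with the point $v$, and to $y_{t+1}$ with the point $x_{t+1}$. Add the two relations, and use

$$\gamma_t\langle g_{t+1}-g_t,y_{t+1}-x_{t+1}\rangle\le\frac{\gamma_t^2}{2\alpha}\|g_{t+1}-g_t\|^2+B_\psi(x_{t+1},y_{t+1})$$

together with $B_\psi(y_{t+1},x_t)\ge\frac\alpha2\|y_{t+1}-x_t\|^2$.

*Part (iii).* Monotonicity and (22) give, for every $v\in X$,

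$$\langle F(v),y_t-v\rangle\le\langle g_t,y_t-v\rangle\le\frac{\beta R}{\gamma_t}\|y_{t+1}-x_t\|+K\|y_{t+1}-y_t\|.$$

By part (i), $\|y_{t+1}-y_t\|\le3K\gamma_{t-1}/\alpha$ and $G(x_t)\le G(y_t)+2K^2\gamma_{t-1}/\alpha$. ∎
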